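\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\begin{document}

\title{A Newton Method of Polynomial Complexity for Quadratic Surface Support Vector Machines with 0-1 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Li and Song for Newton's method with the 0-1 loss requires a start near a P-stationary point with independent active constraints, and a proximal parameter $\alpha$ below a bound that depends on this point. We give a Newton method with non-asymptotic step bounds from an arbitrary start, for an explicit range of $\alpha$ and without any rank condition. It retains quadratic convergence under the second-order sufficient condition. For the soft quadratic surface support vector machine ($L_{0/1}$-SQSSVM) with penalty $\lambda$, $n$ samples, $m$ features and $L$-bit numbers, it finds an exact P-stationary point, no worse than the start, in $O(\sqrt n\,(n+m^2)L)$ Newton steps. This holds on every data set when $\alpha<2/(\lambda(n+1)^2)$. The constant $2$ is optimal: for $\alpha=a/(\lambda n^2)$ with any fixed $a>2$, it is NP-hard to decide whether such a point exists.
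\end{abstract}

\begin{IEEEkeywords}
0-1 loss, quadratic surface support vector machine, P-stationary point, Newton method, iteration complexity, NP-hardness.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} support vector machine (SVM) of Cortes and Vapnik \cite{CV} separates labelled samples $(x^i,y_i)\in\R^m\times\{\pm1\}$, $i=1,\dots,n$, by a hyperplane of large margin. To obtain curved boundaries without a kernel, Dagher \cite{Dagher} used the quadratic function
$$h_X(x)=\tfrac12x^TWx+b^Tx+c,\qquad X=(W,b,c)\in\mathbb S^m\times\R^m\times\R,$$
and Luo et al.\ \cite{Luo} added a soft margin. Counting the margin violations gives the $L_{0/1}$-SQSSVM \cite{Wu,LS}:
\begin{equation}\label{svm}
\min_{W,b,c}\ \frac12\sum_{i=1}^n\|Wx^i+b\|^2+\lambda\sum_{i=1}^n\ell_{0/1}\big(1-y_ih_X(x^i)\big).
\end{equation}
Here $\lambda>0$, and $\ell_{0/1}(t)$ is $1$ for $t>0$ and $0$ otherwise. Li and Song \cite{LS} study \eqref{svm} as an instance of
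\begin{equation}\label{prob}
\min_{X\in\E}\ \Phi(X):=f(X)+\lambda\varphi(X),\qquad \varphi(X):=\sum_{i=1}^n\ell_{0/1}(1+\ip{A_i}{X}),
\end{equation}
where $f$ is smooth and $\E$ is a Euclidean space such as $\R^{m\times p}$.

Newton's method for the 0-1 loss is due to Zhou, Pan, Xiu and Qi \cite{ZPXQ}. It seeks a P-stationary point, a notion that becomes stronger as its parameter $\alpha>0$ grows. They proved local quadratic convergence when the Hessian is positive definite and the active $A_i$ are independent. The main theorem of \cite{LS} states this rate under independence and the second-order sufficient condition, together with a bound of order $\log(1/\epsilon)$ on the number of steps to reach residual $\epsilon$. Both theorems assume a start close to the solution, and $\alpha<\alpha_*$ for a number $\alpha_*$ computed from that solution. The ranges of $\alpha$ given for linear and kernel SVMs in \cite{Wang,Lin} depend on the spectrum of the data or on the solution.

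Zhang, Xiu and Qi have obtained globally convergent methods. Their augmented Lagrangian method \cite{iNALM} is locally R-linear under the second-order sufficient condition. Their dual semismooth Newton method \cite{SGSN} treats strongly convex, possibly nonsmooth $f$, and is locally superlinear or quadratic under second-order and semismoothness conditions. Their proximal point method \cite{PPSNA} for related cardinality problems is locally linear under an error bound. These rates are asymptotic. Tian and So \cite{TS} give non-asymptotic guarantees for a continuous surrogate of the loss. We know of no earlier polynomial bound for the following task:
\begin{equation}\label{task}
\text{given $X^0$ and $\alpha$, find a P-stationary point $X^*$ with parameter $\alpha$ and }\Phi(X^*)\le\Phi(X^0).
\end{equation}
The inequality matters, since for small $\alpha$ the two constant classifiers are P-stationary for \eqref{svm}.

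Our contributions are the following, where $\varphi_0=\varphi(X^0)\le n$.\\
(a) For problem \eqref{prob} we replace the local step bound of \cite{LS} by global bounds that need no rank condition. They are polynomial in $1/\epsilon$ for nonconvex $f$, and in $\log(1/\epsilon)$ for strongly convex $f$. The quadratic rate is retained (Theorem \ref{main}).\\
(b) For model \eqref{svm}, on every data set, the method reaches residual $\epsilon$ in $O(\sqrt n\,[(\varphi_0+1)\log\Lambda+\log(1/\epsilon)])$ Newton steps, where $\Lambda$ measures only the magnitude of the input. For $L$-bit data it solves \eqref{task} exactly in $O(\sqrt n\,(\varphi_0+m^2)L)$ steps (Theorem \ref{exact}).\\
(c) Result (b) holds for $\alpha\lambda(n+1)^2<2$, whereas \eqref{task} is NP-hard when $\alpha\lambda n^2$ is any fixed rational number above $2$ (Theorem \ref{hard}).

The method is not the iteration of \cite{LS}, although its last phase solves the same equation. Several of its parts are classical: path following \cite{MA,NN}, error bounds and active-set identification at degenerate solutions \cite{HG,FFK,Wright}, contraction tests for Newton steps \cite{Deu}, and rounding to an exact solution \cite{Ye}. We join them by a dilation step that removes small violations while decreasing $\Phi$. Lowering the threshold of this step once makes the costs of the discontinuity and of the accuracy additive in (b).

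\section{Preliminaries}
Let $F_i(X)=1+\ip{A_i}{X}$, $AX=(\ip{A_i}{X})_{i=1}^n$ and $A^Tz=\sum_iz_iA_i$. An index set used as a subscript selects components, and a bar denotes its complement. We write
$$S(X)=\{i:F_i(X)\le0\},\qquad P_S=\{X\in\E:F_S(X)\le0\},\qquad \theta=\sqrt{2\alpha\lambda}.$$
Unmarked norms are Euclidean or operator norms, and $\|X\|_Q^2=\ip{X}{QX}$ for $Q\succeq0$. Throughout, $f$ has a locally Lipschitz Hessian. Note that $\Phi$ is lower semicontinuous. A \emph{Newton step} solves one linear system in at most $\dim\E+n$ unknowns. Arithmetic is exact.

\begin{definition}[\cite{ZPXQ,LS}]
A pair $(X,z)$, or the point $X$, is \emph{P-stationary} with parameter $\alpha$ if $\nabla f(X)+A^Tz=0$ and $F(X)\in{\rm prox}_{\alpha\lambda\|(\cdot)_+\|_0}(F(X)+\alpha z)$. The inclusion means that, for each $i$,
\begin{equation}\label{pstat}
F_i(X)=0\ \text{ and }\ 0\le\alpha z_i\le\theta,\qquad\text{or}\qquad z_i=0\ \text{ and }\ F_i(X)\notin(0,\theta).
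\end{equation}
\end{definition}

For convex $f$, P-stationary points are local minimizers \cite[Theorem 3.3]{ZPXQ}.

\begin{definition}[\cite{iNALM,LS}]
Let $\T_*=\{i:F_i(X^*)=0\}$. A \emph{multiplier} at $X^*$ is a vector $z\ge0$, supported in $\T_*$, with $\nabla f(X^*)+A^Tz=0$. A point with a multiplier satisfies the \emph{second-order sufficient condition} (SOSC) if
$$\ip{D}{\nabla^2f(X^*)D}>0\quad\text{whenever}\quad D\ne0,\quad A_{\T_*}D\le0,\quad \ip{\nabla f(X^*)}{D}=0.$$
\end{definition}

\begin{lemma}[\cite{Sch}]\label{hoff}
Let the matrix $M$ and the vector $g$ be integral. Suppose that $M$ has at most $N$ rows and columns, and that its minors are at most $\Delta\ge1$ in absolute value. If $Mw\le g+\epsilon\mathbf 1$ and $0\le N\Delta\epsilon<1$, then some $w'$ satisfies $Mw'\le g$ and $\|w'-w\|_\infty\le N\Delta\epsilon$.
\end{lemma}

Indeed, an infeasible system has an integral Farkas vector $y$ with $0\le y\le\Delta\mathbf 1$, $y^TM=0$ and $y^Tg\le-1$, which would give $0\le-1+N\Delta\epsilon$. The distance bound is \cite[Theorem 10.5]{Sch} with zero objective.

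\section{The optimality conditions}
This section finds a range of $\alpha$ in which \eqref{pstat} can be enforced by descent. All remaining proofs are in the appendix. Fix $X^0$, and put $\Phi_0=\Phi(X^0)$ and $S_0=S(X^0)$.

\begin{assumption}\label{ass}
We have $f\ge0$ and $\nabla^2f\preceq Q$ on $\E$ for some $Q\succeq0$. The set $\Omega=\{X\in P_{S_0}:f(X)\le2\Phi_0\}$ is bounded.
\end{assumption}

For coercive $f$, the set $\Omega$ is bounded for every $A$ and $X^0$. We assume $\Phi_0>0$, since otherwise $(X^0,0)$ solves \eqref{task}. Call $X$ \emph{admissible} if $X\in P_{S_0}$ and $\Phi(X)\le\Phi_0$.

Choose numbers $\beta,G>0$ and centers $C_1,\dots,C_n\in\E$ such that
\begin{equation}\label{centers}
F(C_i)\ge0,\qquad F_i(C_i)=\beta,\qquad \ip{\nabla f(X)}{X-C_i}\le G\quad\text{for all }X\in P_{S_0}\text{ with }f(X)\le\Phi_0 .
\end{equation}
This is always possible with $C_i=0$ and $\beta=1$. Define
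\begin{equation}\label{abar}
\bar\theta=\frac{\beta\lambda}{G+\lambda},\qquad \bar\alpha=\frac{\bar\theta^2}{2\lambda}.
\end{equation}

\begin{proposition}\label{dil}
(i) If $X$ is admissible and $0<F_i(X)<\bar\theta$, then the \emph{dilation}
\begin{equation}\label{dilation}
X'=C_i+\frac{\beta}{\beta-F_i(X)}(X-C_i)
\end{equation}
satisfies $S(X')\supseteq S(X)\cup\{i\}$ and $\Phi(X')<\Phi(X)$.\\
(ii) Let $X\in\E$, let $z\ge0$ be supported in $S(X)$, and put $e=\nabla f(X)+A^Tz$. Then $\beta z_i\le\ip{\nabla f(X)-e}{X-C_i}$. If also $X$ is admissible, $\alpha<\bar\alpha$ and $|\ip{e}{X-C_i}|\le\lambda$, then $\alpha z_i<\theta$.
\end{proposition}

For $0<\alpha<\bar\alpha$, let $\Lambda\ge2$ be an upper bound for
\begin{equation}\label{size}
n,\ \ \|A\|,\ \ \|Q\|,\ \ \alpha^{\pm1},\ \ \lambda^{-1},\ \ \Phi_0^{\pm1},\ \ (\bar\theta-\theta)^{-1},\ \ \max_i\|C_i\|_Q,\ \ \max_{X\in\Omega}\|X\|_Q,\ \ \max_{X\in\Omega}\|AX\|_\infty .
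\end{equation}
The list contains no smallest singular value and no complementarity gap.

\section{Newton method}
\subsection{Stationary equation}
As in \cite{ZPXQ,LS}, set
\begin{align*}
\Psi(X,z;\T)&=\big(\nabla f(X)+A_\T^Tz_\T,\ F_\T(X),\ z_{\bar\T}\big),\\
\T(X,z)&=\{i:0<F_i(X)+\alpha z_i<\theta\}\cup\{i:F_i(X)=0,\ \alpha z_i\in\{0,\theta\}\}.
\end{align*}
We measure accuracy by the halting quantity of those papers, $r(X,z)=\|\Psi(X,z;\T(X,z))\|$. By \eqref{pstat}, $r$ vanishes exactly at P-stationary pairs. If $r\to0$ along a convergent sequence, the limit is P-stationary, as one sees along a subsequence on which $\T(X,z)$ is constant.

Far from a solution we use a smoothed equation. For an admissible $X$, let $S=S(X)$, $s_i=-F_i$, and
$$q(Y)=f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac12\|Y-X\|_Q^2\ \ge f(Y).$$
For $i\in S$ we have $s_i(2X)=1+2s_i(X)\ge1$. Put $g=\sum_{i\in S}A_i/s_i(2X)$ and
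$$\psi_{\mu,t}(Y)=\frac{q(Y)}\mu-\sum_{i\in S}\log s_i(Y)-t\ip{g}{Y}.$$
Let $H$ be the current Hessian of $\psi_{\mu,t}$, let $\|V\|_*^2=\ip{V}{H^{-1}V}$, and let $\tau=1/(16\sqrt n)$.

The \emph{path-following procedure} starts from $Y=2X$, $t=1$ and $\mu=32q(2X)+\Phi_0$. Each iteration changes one parameter and then takes a full Newton step for $\nabla\psi_{\mu,t}=0$:
\begin{itemize}
\item If $t>0$, replace $t$ by $0$ when $\|tg\|_*\le1/4$, and by $(1-\tau)t$ otherwise.
\item If $t$ is already $0$, replace $\mu$ by $\mu/(1+\tau)$.
\end{itemize}
Given an accuracy $\eta\in(0,1)$, the procedure ends after the first step with $t=0$ and $n\mu\le\eta$.

\begin{lemma}\label{path}
Let Assumption \ref{ass} hold and $\alpha<\bar\alpha$. The procedure is well defined and ends after $O(\sqrt n\log(\Lambda/\eta))$ Newton steps. Its last step provides $Y\in P_S$ and $z\ge0$, supported in $S$, with
\begin{equation}\label{out}
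\nabla q(Y)+A^Tz=0,\qquad z^Ts(Y)\le\eta .
\end{equation}
\end{lemma}

\begin{lemma}\label{cert}
In the setting of Lemma \ref{path}, let $\delta=f(X)-q(Y)+z^Ts(Y)$. Then
\begin{equation}\label{gap}
q(Y)-\eta\le f(X)-\delta\le\min_{P_S}q .
\end{equation}
If no $F_i(X)$ lies in $(0,\theta)$ and $\delta\le\lambda^2/(8\Lambda^2)$, then $\alpha z_i<\theta$ for all $i$, and
$$r(X,z)\le c_0\sqrt\delta,\qquad c_0=\sqrt{2\|Q\|}+\sqrt\alpha+(1+\|A\|)/\sqrt\alpha .$$
\end{lemma}

\subsection{Algorithmic design}
Algorithm 1 applies Newton's method to $\Psi=0$ on a fixed independent index set, and gives up if the steps do not contract quadratically. Algorithm 2 calls it once in each round.

\begin{algorithm}[H]
\caption{Local phase, with input $(X,z)$ and a bound $\bar\Phi$}
\begin{enumerate}
\item Put $r=r(X,z)$. \textbf{Stop} if $r=0$, and \textbf{abort} if $r>1$.
\item Put $I=\{i:|F_i(X)|\le\sqrt r\}$. By Carath\'eodory's reduction, find $B\subseteq I$ indexing a basis of ${\rm span}\{A_i:i\in I\}$, and $\hat z\ge0$ supported in $B$, with $A^T\hat z=\sum_{i\in I}\max\{z_i,0\}A_i$. Set $w^0=(X,\hat z)$.
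\item For $j=0,1,\dots$, solve $\nabla\Psi(w^j;B)d^j=-\Psi(w^j;B)$ and set $w^{j+1}=(V^{j+1},u^{j+1})=w^j+d^j$. \textbf{Abort} unless the matrix is nonsingular and
\begin{equation}\label{tests}
\|d^j\|\le\|d^{j-1}\|^2/\sqrt r,\qquad r(w^{j+1})\le\|d^j\|,\qquad \Phi(V^{j+1})\le\bar\Phi ,
\end{equation}
where $\|d^{-1}\|$ means $\sqrt r/2$. Otherwise, \textbf{stop} if $r(w^{j+1})=0$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Global Newton method}
Set $X=X^0$, $\eta=\Lambda^{-12}$ and $\vartheta=\bar\theta$. For rounds $k=1,2,\dots$:
\begin{enumerate}
\item While some $F_i(X)\in(0,\vartheta)$, replace $X$ by \eqref{dilation}. Then set $X^k=X$.
\item Run the path-following procedure at $X^k$ with accuracy $\eta$. Denote its model and output by $q_k,Y^k,z^k$, and the number in Lemma \ref{cert} by $\delta_k$.
\item Run Algorithm 1 from $(X^k,z^k)$ with $\bar\Phi=\Phi_0$. Continue only if it aborts.
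\item If $q_k(Y^k)<f(X^k)$, set $X=Y^k$.
\item If $\delta_k\le2\eta$, call the round \emph{successful}, replace $\eta$ by $\eta^2$, and set $\vartheta=\theta_1:=(\theta+\bar\theta)/2$.
\end{enumerate}
\end{algorithm}

\subsection{Global complexity and quadratic convergence}
The first result is local. It needs neither Assumption \ref{ass} nor $\alpha<\bar\alpha$.

\begin{lemma}\label{local}
Let SOSC hold at $X^*$. Suppose that no $F_i(X^*)$ lies in $(0,\theta]$, and that $\alpha\|z\|_\infty<\theta$ for every multiplier $z$ at $X^*$. There is a constant $c_1$ with the following property. If $\|X-X^*\|$ and $r=r(X,z)>0$ are small enough, Algorithm 1 with $\bar\Phi=\infty$ does not abort, and there is a multiplier $z^*$ such that $w^*=(X^*,z^*)$ satisfies
$$\|w^0-w^*\|\le c_1r,\qquad \|w^{j+1}-w^*\|\le c_1\|w^j-w^*\|^2 .$$
For $j\ge1$ we have $\varphi(V^j)=\varphi(X^*)$ and $r(w^{j+1})\le c_1r(w^j)^2$. If $X=X^*$, then $w^1=w^*$.
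\end{lemma}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $0<\alpha<\bar\alpha$ and $\epsilon\in(0,1/2)$. Algorithm 2 has the following properties, with absolute implied constants.\\
(i) It produces a pair $(X,z)$ with $r(X,z)\le\epsilon$ and $\Phi(X)\le\Phi_0$ within $\Lambda^{O(1)}\epsilon^{-2}\log(1/\epsilon)$ Newton steps.\\
(ii) If $\nabla^2f\succeq Q/\kappa$ on $\E$ for some $\kappa\ge1$, it produces such a pair within
$$O\big((\varphi_0+1)\,\kappa\sqrt n\,\log^2(\Lambda/\epsilon)\big)$$
Newton steps.\\
(iii) If it performs finitely many rounds, then it stops at, or converges Q-quadratically to, a P-stationary pair with $\Phi\le\Phi_0$. Otherwise $(X^k,z^k)$ is bounded, and every accumulation point is a P-stationary pair with $\Phi\le\Phi_0$ at which SOSC fails. In particular, the first case always occurs for strongly convex $f$.
\end{theorem}

\begin{remark}
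The hypotheses of the convergence theorem in \cite{LS} imply those of Lemma \ref{local}. Independence makes the multiplier unique, and $\alpha<\alpha_*$ says exactly that $F_i(X^*)\notin(0,\theta]$ and $\alpha z_i^*<\theta$ for all $i$. These conditions give $\Psi(w^*;\T(w))=0$ for $w$ near $w^*$, so $r(w)\to0$ as $w\to w^*$. Thus the local quadratic rate holds here in every case considered there.

The radius stated in \cite{LS} involves the least singular value of the Newton matrices over all subsets of $\T_*$. For \eqref{svm} the empty subset makes this number zero, because $f$ does not depend on $c$. The bounds above use no such quantity.
\end{remark}

\section{Application to the $L_{0/1}$-SQSSVM}
\subsection{Exact termination}
In \eqref{svm} we have $f(X)=\frac12\|X\|_Q^2$ with $Q=\nabla^2f$, and $\ip{A_i}{X}=-y_ih_X(x^i)$. Directions in $\ker Q\cap\ker A$ change neither $f$ nor $F$. We take $\E$ to be their orthogonal complement, and identify each triple $(W,b,c)$ with its projection on $\E$. Let $n_\pm$ be the class sizes, and put
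$$R=1+2\max_i\|x^i\|,\qquad C_i=(0,0,-y_i).$$
Then $QC_i=0$ and $F_j(C_i)=1+y_iy_j$.

\begin{lemma}\label{geom}
Let $S$ contain samples of both labels, and let $X\in P_S$.\\
(i) We have $\|AX\|_\infty\le R\|X\|_Q$ and $f(X)\ge2/R^2$.\\
(ii) If $V\in P_S$ and $f(V)\le f(X)\le\min_{P_S}f+\delta$, then $\|A(V-X)\|_\infty\le3R\sqrt{2\delta}$.\\
(iii) The function $f$ has a unique minimizer on $P_S$, and SOSC holds there.
\end{lemma}

If $\Phi_0\ge\lambda\min\{n_+,n_-\}$ and $\theta\le2$, one of the constant classifiers $(0,0,\pm1)$ solves \eqref{task} with $z=0$. So assume $\Phi_0<\lambda\min\{n_+,n_-\}$. Then $S_0$ contains both labels. Since $\|X\|_Q+\|AX\|_\infty$ is a norm on $\E$, Lemma \ref{geom}(i) gives Assumption \ref{ass}. Also $\ip{\nabla f(X)}{X-C_i}=2f(X)$, so \eqref{centers} holds with $\beta=2$ and $G=\lambda n$. Hence
$$\bar\theta=\frac2{n+1},\qquad\bar\alpha=\frac{2}{\lambda(n+1)^2}.$$
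By Lemma \ref{geom}(i), we may take $\Lambda\ge R$ to be a fixed polynomial in $n$, $R$, $\lambda$, $1/\lambda$, $1/\alpha$ and $1/(\bar\alpha-\alpha)$.

\begin{theorem}\label{exact}
Let $0<\alpha<2/(\lambda(n+1)^2)$ and $\Phi_0<\lambda\min\{n_+,n_-\}$. On every data set, Algorithm 2 has the following properties.\\
(i) It stops after finitely many steps at a P-stationary point $X^*$ with $\Phi(X^*)\le\Phi_0$. This point is a local minimizer and satisfies SOSC.\\
(ii) For $\epsilon\in(0,1/2)$, it produces a pair with $r\le\epsilon$ and $\Phi\le\Phi_0$ within
$$O\big(\sqrt n\,[(\varphi_0+1)\log\Lambda+\log(1/\epsilon)]\big)$$
Newton steps.\\
(iii) Suppose that $\lambda$, $\alpha$ and the entries of the samples are fractions with a common denominator. Suppose that this denominator, the absolute values of the numerators, and $nm$ are at most $2^L$. Then the algorithm stops within $O(\sqrt n\,(\varphi_0+m^2)L)$ Newton steps.
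\end{theorem}

Repeated samples, dependent active constraints and failure of strict complementarity are all allowed.

\subsection{Optimality of the parameter range}
\begin{theorem}\label{hard}
Fix a rational $a>2$. The following problem is NP-hard: given a rational instance of \eqref{svm} and a point $X^0$ with $\Phi_0<\lambda\min\{n_+,n_-\}$, decide whether \eqref{task} has a solution for $\alpha=a/(\lambda n^2)$. Moreover, there are such instances with arbitrarily large $n$ for which it has none.
\end{theorem}

\begin{remark}
Below the threshold, \eqref{task} is also solvable in polynomial time in the bit model. Alternate between exact minimization of $f$ on $P_{S(X)}$, by the algorithm of \cite{KTK}, and one dilation. Each quadratic program depends only on the data and an index set. By Proposition \ref{dil}, at most $\varphi_0+1$ of them are needed.
\end{remark}

\section{Conclusion}
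The local step bound for Newton's method with the 0-1 loss can be replaced by global bounds, without a rank condition and with an explicit proximal parameter. For the $L_{0/1}$-SQSSVM, a P-stationary point no worse than a given classifier can be computed exactly in polynomially many Newton steps below the threshold $\alpha\sim2/(\lambda n^2)$, and the problem is NP-hard above it. The computed point need not be a global minimizer. The bounds are worst-case bounds, and we have not tested the method numerically.

\begin{thebibliography}{99}
\bibitem{CV} C. Cortes and V. Vapnik, ``Support-vector networks,'' \emph{Mach. Learn.}, vol. 20, 1995.
\bibitem{Dagher} I. Dagher, ``Quadratic kernel-free non-linear support vector machine,'' \emph{J. Global Optim.}, vol. 41, 2008.
\bibitem{Luo} J. Luo, S.-C. Fang, Z. Deng, and X. Guo, ``Soft quadratic surface support vector machine for binary classification,'' \emph{Asia-Pac. J. Oper. Res.}, vol. 33, 2016.
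\bibitem{Wu} M. Wu, Z. Yang, and J. Ye, ``Nonlinear kernel-free quadratic hyper-surface support vector machine with 0-1 loss function,'' preprint, 2024.
\bibitem{LS} G. Li and W. Song, ``Newton method for soft quadratic surface support vector machine with 0-1 loss function,'' arXiv:2605.09361, 2026.
\bibitem{ZPXQ} S. Zhou, L. Pan, N. Xiu, and H.-D. Qi, ``Quadratic convergence of smoothing Newton's method for 0/1 loss optimization,'' \emph{SIAM J. Optim.}, vol. 31, 2021.
\bibitem{Wang} H. Wang, Y. Shao, S. Zhou, C. Zhang, and N. Xiu, ``Support vector machine classifier via $L_{0/1}$ soft-margin loss,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 44, 2022.
\bibitem{Lin} R. Lin, Y. Yao, and Y. Liu, ``Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss,'' arXiv:2306.13991, 2023.
\bibitem{iNALM} P. Zhang, N. Xiu, and H.-D. Qi, ``iNALM: An inexact Newton augmented Lagrangian method for zero-one composite optimization,'' arXiv:2306.08991, 2023.
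\bibitem{SGSN} P. Zhang, N. Xiu, and H.-D. Qi, ``Composite optimization with indicator functions: Stationary duality and a semismooth Newton method,'' arXiv:2506.08374, 2025.
\bibitem{PPSNA} P. Zhang, N. Xiu, and H.-D. Qi, ``A proximal point semismooth Newton algorithm for structural composite cardinality optimization,'' arXiv:2607.02926, 2026.
\bibitem{TS} L. Tian and A. M.-C. So, ``Computing d-stationary points of $\rho$-margin loss SVM,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{MA} R. D. C. Monteiro and I. Adler, ``Interior path following primal-dual algorithms. Part II: Convex quadratic programming,'' \emph{Math. Program.}, vol. 44, 1989.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{HG} W. W. Hager and M. S. Gowda, ``Stability in the presence of degeneracy and error estimation,'' \emph{Math. Program.}, vol. 85, 1999.
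\bibitem{FFK} F. Facchinei, A. Fischer, and C. Kanzow, ``On the accurate identification of active constraints,'' \emph{SIAM J. Optim.}, vol. 9, 1998.
\bibitem{Wright} S. J. Wright, ``An algorithm for degenerate nonlinear programming with rapid local convergence,'' \emph{SIAM J. Optim.}, vol. 15, 2005.
\bibitem{Deu} P. Deuflhard, \emph{Newton Methods for Nonlinear Problems}. Springer, 2004.
\bibitem{Ye} Y. Ye, ``On the finite convergence of interior-point algorithms for linear programming,'' \emph{Math. Program.}, vol. 57, 1992.
\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 20, 1980.
\bibitem{HSV} K.-U. H\"offgen, H.-U. Simon, and K. S. Van Horn, ``Robust trainability of single neurons,'' \emph{J. Comput. Syst. Sci.}, vol. 50, 1995.
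\end{thebibliography}

\appendix
\section*{Proof of Proposition \ref{dil}}
(i) Put $X_t=C_i+t(X-C_i)$ and $\bar t=\beta/(\beta-F_i(X))$. Then
\begin{equation}\label{ray}
F(X_t)=tF(X)+(1-t)F(C_i).
\end{equation}
Hence $S(X_t)\supseteq S(X)$ for $t\ge1$, and $F_i(X_{\bar t})=0$. The inequality $F_i(X)<\bar\theta$ is equivalent to $G(\bar t-1)<\lambda$. Since $\varphi(X)\ge1$, we have $f(X)\le\Phi_0-\lambda$. As long as $t\ge1$ and $f(X_t)\le\Phi_0$,
$$\frac{d}{dt}f(X_t)=\frac1t\ip{\nabla f(X_t)}{X_t-C_i}\le G.$$
So $f(X_t)$ cannot reach $\Phi_0$ on $[1,\bar t]$, and $f(X')<f(X)+\lambda$. Since $\varphi(X')\le\varphi(X)-1$, the claim follows.

(ii) From $F(C_i)\ge0$ and $z^TF(X)\le0$ we get
$$\beta z_i\le z^T(F(C_i)-F(X))=\ip{A^Tz}{C_i-X}=\ip{\nabla f(X)-e}{X-C_i}.$$
Under the additional hypotheses, $z_i\le(G+\lambda)/\beta=\lambda/\bar\theta$. Thus $\alpha z_i\le\theta^2/(2\bar\theta)<\theta$. \hfill$\square$

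\section*{Proof of Lemma \ref{path}}
We use the two-path scheme of \cite{NN}. Sums run over $S$. Since $q$ is a nonnegative quadratic,
\begin{equation}\label{qineq}
\ip{\nabla q(Y)}{D}^2\le2q(Y)\|D\|_Q^2,\qquad q(Y+D)\le2q(Y)+\|D\|_Q^2 .
\end{equation}
We have $\ip{D}{HD}=\|D\|_Q^2/\mu+\sum\ip{A_i}{D}^2/s_i^2$. If this vanishes, $q$ and $F_S$ are constant on the line $X+\R D$, which then lies in $\Omega$. Hence $H\succ0$. The Cauchy--Schwarz inequality and \eqref{qineq} give
\begin{equation}\label{dual}
\Big\|\sum v_iA_i/s_i\Big\|_*\le\|v\|,\qquad \|\nabla q(Y)/\mu\|_*\le\sqrt{2q(Y)/\mu}.
\end{equation}

\emph{One step.} Suppose $\nu:=\|\nabla\psi_{\mu,t}(Y)\|_*\le1/2$. Let $Y^+=Y+D$ be the Newton iterate, and put $\xi_i=\ip{A_i}{D}/s_i$. Then $\|\xi\|\le\nu$ and $s_i^+:=s_i(Y^+)=s_i(1-\xi_i)>0$. The Newton equation reads
\begin{equation}\label{newt}
\nabla q(Y^+)/\mu+\sum(1-\xi_i^2)A_i/s_i^+-tg=0 .
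\end{equation}
Thus $\nabla\psi_{\mu,t}(Y^+)=\sum\xi_i^2A_i/s_i^+$, and by \eqref{dual} the new value of $\nu$ is at most $\|\xi\|^2\le1/4$. At the start, $\nu\le1/4$ by \eqref{dual}. It therefore suffices to check that each change of parameter keeps $\nu\le1/2$.

\emph{Reduction of $t$.} Here $\mu=\mu_0:=32q(2X)+\Phi_0$, and $\mu_0\le\Lambda^{O(1)}$ by \eqref{qineq}. Put $s_i^0=s_i(2X)$. Pairing \eqref{newt} with $Y^+-2X$ and using convexity gives
$$\frac{q(Y^+)-q(2X)}{\mu_0}\le t\sum\Big(1-\frac{s_i^+}{s_i^0}\Big)+\sum(1-\xi_i^2)\Big(1-\frac{s_i^0}{s_i^+}\Big)\le2n .$$
So every iterate of this stage has $q(Y)\le3n\mu_0$. By \eqref{dual}, $\|tg\|_*\le\frac14+\sqrt n+\sqrt{6n}\le4\sqrt n$. Either update of $t$ therefore raises $\nu$ by at most $1/4$.

To bound $\|g\|_*$, let $\ip{D}{HD}\le1$. Both $V=Y$ and $V=Y+D$ lie in $P_S$, and by \eqref{qineq} they satisfy $q(V)\le\bar q:=7n\mu_0$. By convexity, $q\le2\Phi_0$ at $X+(\Phi_0/\bar q)(V-X)$, so this point lies in $\Omega$. Hence $\|A(V-X)\|_\infty\le2\Lambda\bar q/\Phi_0$, and $\|AD\|_\infty\le4\Lambda\bar q/\Phi_0$. As $s_i^0\ge1$, we obtain $\|g\|_*\le4n\Lambda\bar q/\Phi_0\le\Lambda^{O(1)}$. Thus $t$ becomes $0$ after $O(\sqrt n\log\Lambda)$ steps.

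\emph{Reduction of $\mu$.} The update replaces $\nabla\psi$ by $(1+\tau)\nabla\psi-\tau\sum A_i/s_i$ and does not decrease $H$. So $\nu\le(1+\tau)/4+\tau\sqrt n\le1/2$. After $O(\sqrt n\log(\Lambda/\eta))$ steps we have $n\mu\le\eta$. Now \eqref{newt} gives \eqref{out} for $Y^+$ and $z_i=\mu(1-\xi_i^2)/s_i^+$, $i\in S$. \hfill$\square$

\section*{Proof of Lemma \ref{cert}}
By \eqref{out}, every $V$ satisfies
$$q(V)=q(Y)-z^Ts(Y)+z^Ts(V)+\tfrac12\|V-Y\|_Q^2 .$$
Since $f(X)-\delta=q(Y)-z^Ts(Y)$, this proves \eqref{gap}. Taking $V=X$ gives $\delta=z^Ts(X)+\frac12\|X-Y\|_Q^2$. Moreover, $e:=\nabla f(X)+A^Tz=Q(X-Y)$. Hence $\|e\|\le\sqrt{2\|Q\|\delta}$ and, under the stated bound on $\delta$, $|\ip{e}{X-C_i}|\le2\Lambda\sqrt{2\delta}\le\lambda$. Proposition \ref{dil}(ii) gives $\alpha z_i<\theta$.

Let $\T=\T(X,z)$. An index $i\notin S$ has $z_i=0$ and $F_i(X)\ge\theta$, so it is not in $\T$. For $i\in\T$ we have $0\le s_i(X)\le\alpha z_i$, and for $i\in S\setminus\T$ we have $\alpha z_i\le s_i(X)$. Therefore $\|F_\T(X)\|^2\le\alpha\delta$ and $\|z_{\bar\T}\|^2\le\delta/\alpha$. The first block of $\Psi$ has norm at most $\|e\|+\|A\|\|z_{\bar\T}\|$. Adding the three bounds proves the claim. \hfill$\square$

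\section*{Proof of Lemma \ref{local}}
In this proof implied constants may depend on the problem and on $X^*$. Let $\T=\T(X,z)$, with $\|X-X^*\|$ and $r$ small. For $i\in\T$ we have $|F_i(X)|\le r$ and $z_i\ge-r/\alpha$, so $\T\subseteq\T_*$. For $i\notin\T$ we have $|z_i|\le r$. For $i\in\T_*\setminus\T$, the number $F_i(X)+\alpha z_i$ is below $\theta$ and hence nonpositive, so $F_i(X)\le\alpha r$.

We claim that $\|X-X^*\|=O(r)$. Otherwise there is a sequence with $X\to X^*$ and $r/\|X-X^*\|\to0$, along which $\T$ is constant and $(X-X^*)/\|X-X^*\|\to D$. The preceding bounds give $A_\T D=0$ and $A_{\T_*}D\le0$. The first block of $\Psi$ then gives $|\ip{\nabla f(X)}{D}|\le r$, so $\ip{\nabla f(X^*)}{D}=0$. Dividing $\ip{\nabla f(X)-\nabla f(X^*)}{D}$ by $\|X-X^*\|$ yields $\ip{D}{\nabla^2f(X^*)D}=0$, contrary to SOSC.

It follows that $I=\T_*$ for small $r$, and that $\nabla f(X^*)+A^T\hat z=O(r)$. Thus $-\nabla f(X^*)$ is within $O(r)$ of the closed cone generated by $\{A_i:i\in B\}$. There are finitely many such cones, so for small $r$ it belongs to this cone. We obtain a multiplier $z^*$ supported in $B$. By independence it is determined by $B$, and $\|w^0-w^*\|=O(r)$.

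Now $\Psi(w^*;B)=0$. The matrix $\nabla\Psi(w^*;B)$ is nonsingular, because $A_B$ has independent rows and SOSC makes $\nabla^2f(X^*)$ positive definite on $\ker A_B=\ker A_{\T_*}$. The classical theorem on Newton's method gives $\|w^{j+1}-w^*\|=O(\|w^j-w^*\|^2)$, uniformly over the finitely many $B$. Hence $\|d^j\|$ and $\|w^j-w^*\|$ agree within a factor $2$. So $\|d^0\|=O(r)$ and $\|d^j\|=O(\|d^{j-1}\|^2)$ for $j\ge1$, and the first test in \eqref{tests} holds.

Let $j\ge1$. Then $F_B(V^j)=0$, so $F_{\T_*}(V^j)=0$ and $\varphi(V^j)=\varphi(X^*)$. Since $u^j$ is supported in $B$, the two hypotheses involving $\theta$ give $\T(w^j)=\{i\in\T_*:u^j_i\ge0\}$. The negative entries of $u^j$ are at most $\|w^j-w^*\|$ in size. Therefore
$$r(w^j)=O(\|w^j-w^*\|)=O(\|d^{j-1}\|^2),$$
and the second test holds. Conversely, $\|w^j-w^*\|=O(\|\Psi(w^j;B)\|)$ and $\|\Psi(w^j;B)\|\le(1+\|A\|)r(w^j)$. This gives $r(w^{j+1})=O(r(w^j)^2)$. Finally, if $X=X^*$, then $(0,z^*-\hat z)$ solves the first Newton equation, so $w^1=w^*$. \hfill$\square$

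\section*{Proof of Theorem \ref{main}}
By Proposition \ref{dil} and $f\le q_k$, the set $S(X)$ never shrinks, and $\Phi(X)$ decreases strictly whenever $X$ changes. So all $X^k$ are admissible, and at most $\varphi_0$ dilations occur. No $F_i(X^k)$ lies in $(0,\theta_1)$. In an unsuccessful round, \eqref{gap} shows that $Y^k$ is accepted and
\begin{equation}\label{dec}
f(X^k)-f(Y^k)\ge f(X^k)-q_k(Y^k)\ge\delta_k-\eta>\delta_k/2 .
\end{equation}

(i) Put $\bar\delta=\min\{\epsilon^2/c_0^2,\ \lambda^2/(8\Lambda^2)\}$, so that $1/\bar\delta\le\Lambda^{O(1)}\epsilon^{-2}$. By Lemma \ref{cert}, it suffices to reach a round with $\delta_k\le\bar\delta$. Each earlier successful round has $\eta>\bar\delta/2$. Hence there are $O(\log\log(1/\bar\delta))$ of them, and every accuracy used up to the required round satisfies
\begin{equation}\label{etamin}
\eta\ge\min\{\Lambda^{-12},\bar\delta^2/4\}.
\end{equation}
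By \eqref{dec} there are at most $2\Phi_0/\bar\delta$ earlier unsuccessful rounds.

In Algorithm 1, accepted steps satisfy $r(w^{j+1})\le\|d^j\|\le\sqrt r\,2^{-2^{j+1}}$. Thus each call aborts or supplies the required pair within $O(\log\log(4/\epsilon))$ steps. With Lemma \ref{path} and \eqref{etamin}, each round costs $O(\sqrt n\log(\Lambda/\epsilon))$ steps until that pair is found. This proves (i).

(ii) Let $E(X)=f(X)-\min_{P_{S(X)}}f\in[0,\Phi_0]$, and let $V$ attain the minimum for $X=X^k$. The lower bound on the Hessian gives
$$q_k\big(X^k+(V-X^k)/\kappa\big)\le f(X^k)-E(X^k)/\kappa .$$
So $\delta_k\ge E(X^k)/\kappa$ by \eqref{gap}. Since $S(X)$ never shrinks, step 4 reduces $E$ by at least as much as it reduces $f$. By \eqref{dec}, an unsuccessful round with $\delta_k>\bar\delta$ starts from $E>\bar\delta/2$ and multiplies $E$ by at most $1-1/(2\kappa)$. Only dilations can increase $E$. The number of rounds needed is therefore $O((\varphi_0+1)\kappa\log(\Lambda/\epsilon))$.

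(iii) If Algorithm 1 stops, it does so at a pair with $r=0$ and $\Phi\le\Phi_0$. If a call runs forever, then $\|d^{j+1}\|\le\|d^j\|/4$. So $w^j$ converges to some $w^*$, and $\frac23\|d^j\|\le\|w^j-w^*\|\le\frac43\|d^j\|$. The first test gives
$$\|w^{j+1}-w^*\|\le3\|w^j-w^*\|^2/\sqrt r .$$
The other two tests show that $w^*$ is P-stationary with $\Phi\le\Phi_0$.

Suppose now that there are infinitely many rounds. The $\delta_k$ of unsuccessful rounds are summable by \eqref{dec}. Those of successful rounds are summable because $\eta$ is squared each time. So $\delta_k\to0$. By Lemma \ref{cert}, the sequence $(X^k,z^k)$ is bounded and $r(X^k,z^k)\to0$. Every accumulation point $X^*$ is thus admissible and P-stationary, and no $F_i(X^*)$ lies in $(0,\theta_1)$. By Proposition \ref{dil}(ii), all its multipliers satisfy $\alpha\|z\|_\infty<\theta$.

Assume that SOSC holds at $X^*$. Then Lemma \ref{local} applies in all late rounds of a subsequence, so only the third test can fail there. If $\Phi(X^*)<\Phi_0$, that test eventually holds, since $\varphi(V^j)=\varphi(X^*)$ for $j\ge1$ and $V^j\to X^*$ uniformly in $j$ along the subsequence. If $\Phi(X^*)=\Phi_0$, lower semicontinuity and strict descent force $X^k=X^*$ for all $k$. Then $w^1=w^*$, and the test holds again. So some call does not abort, a contradiction. \hfill$\square$

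\section*{Proof of Lemma \ref{geom}}
Every $X$ satisfies
\begin{equation}\label{osc}
|h_X(x^i)-h_X(x^j)|=\tfrac12\big|\ip{(Wx^i+b)+(Wx^j+b)}{x^i-x^j}\big|\le R\|X\|_Q .
\end{equation}

(i) On the samples, $h_X$ takes a value at least $1$ and a value at most $-1$. Both claims follow from \eqref{osc}. In particular, $f$ attains its minimum on $P_S$.

(ii) We have $\frac18\|V-X\|_Q^2=\frac12f(V)+\frac12f(X)-f(\frac{V+X}2)\le\delta$. Fix a label, and let $i$ minimize $\sigma=s_i(X)$ over the indices of $S$ with that label. By \eqref{ray}, $X_t\in P_S$ for $t=2/(2+\sigma)$. Since $f(X_t)=t^2f(X)$, part (i) gives
$$\delta\ge(t^{-2}-1)f(X_t)\ge\frac{\sigma^2}{4}\cdot\frac2{R^2}.$$
Thus $y_ih_{V-X}(x^i)\ge-\sigma\ge-R\sqrt{2\delta}$. This holds for one sample of each label. By \eqref{osc}, the values of $h_{V-X}$ on the samples differ by at most $2R\sqrt{2\delta}$, and the claim follows.

(iii) With $\delta=0$, the last argument shows that two minimizers differ by an element of $\ker Q\cap\ker A$, so they coincide in $\E$. It also shows that $\T_*$ contains both labels. A multiplier exists because the constraints are linear. If $\|D\|_Q=0$, then $h_D$ is constant on the samples by \eqref{osc}. If also $A_{\T_*}D\le0$, the constant is zero, so $D=0$. This proves SOSC. \hfill$\square$

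\section*{Proof of Theorem \ref{exact}}
Here $q_k=f$ and $\Psi(\cdot\,;B)$ is affine. A second step of Algorithm 1 has $d^1=0$, so every call stops or aborts within two steps.

(i) Let $X^*$ be P-stationary with $\Phi(X^*)\le\Phi_0$. Then $S(X^*)$ contains both labels, and by convexity $X^*$ minimizes $f$ on $P_{S(X^*)}$. Lemma \ref{geom}(iii) gives SOSC. By Theorem \ref{main}(iii) there are finitely many rounds, so the algorithm stops.

(ii) Suppose that round $k$ is unsuccessful and round $k+1$ makes no dilation. Then $X^{k+1}=Y^k$ and $Y^{k+1}\in P_{S(X^k)}$. Applying \eqref{gap} in both rounds gives
$$\delta_{k+1}\le f(Y^k)-f(Y^{k+1})+\eta\le2\eta ,$$
so round $k+1$ is successful. Unless the algorithm stops earlier, the first successful round $k$ therefore has $k\le\varphi_0+2$. The rounds up to it cost $O((\varphi_0+1)\sqrt n\log\Lambda)$ steps.

Put $S=S(X^k)$ for this $k$. We have $F_i(X^k)\ge\bar\theta$ for $i\notin S$, and $f(X^k)\le\min_{P_S}f+2\Lambda^{-12}$. By Lemma \ref{geom}(ii), every $V\in P_S$ with $f(V)\le f(X^k)$ satisfies
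$$\|A(V-X^k)\|_\infty\le6\Lambda^{-5}\le(\bar\theta-\theta)/2 .$$
So no $F_i(V)$ lies in $(0,\theta_1)$. The threshold is now $\theta_1$, and by induction no further dilation occurs. Each later value of $\eta$ is thus used in at most two rounds, at a cost of $O(\sqrt n\log(1/\eta))$. The numbers $\log(1/\eta)$ double each time. By \eqref{etamin}, a further $O(\sqrt n\log(\Lambda/\epsilon))$ steps suffice to stop or to reach a round with $r(X^k,z^k)\le\epsilon$.

(iii) We have $\log\Lambda=O(L)$. By the proof of (ii), it is enough to show that Algorithm 1 stops in any round with $r=r(X^k,z^k)\le2^{-c_2m^2L}$, where $c_2$ is a large absolute constant. We may assume $r>0$. Write $\lesssim$ for an inequality up to a factor $2^{O(m^2L)}$ independent of $c_2$.

Let $(X,z)=(X^k,z^k)$ and $S=S(X)$, and let $X^*$ minimize $f$ on $P_S$. For $J\subseteq J'\subseteq S$, consider the linear system
$$\Sigma(J,J'):\qquad QV+A^Tu=0,\quad F_S(V)\le0,\quad F_{J'}(V)=0,\quad u\ge0,\quad u_{\bar J}=0 .$$
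Its unknowns are $u$ and the $d=O(m^2)$ independent entries of $V$. Every solution satisfies the optimality conditions on $P_S$, so $V$ projects to $X^*$.

After clearing denominators in the first three blocks, the coefficients are integers of size $2^{O(L)}$. Expand a nonzero minor along the unit rows of the last two blocks. What remains has at most $d$ rows from the first block, and at most $d$ rows from the next two, since those involve only $V$. By Hadamard's inequality, all minors are $2^{O(m^2L)}$. Lemma \ref{hoff} thus applies with $N\Delta\lesssim1$.

The set $\T=\T(X,z)$ lies in $S$, and $(X,z)$ violates $\Sigma(\T,\T)$ by $\lesssim r$. Hence $\|X-X^*\|\lesssim r$. For $i\notin S$ we have $F_i(X)\ge\theta_1\ge\theta+1/(2\Lambda)$. For large $c_2$ it follows that
$$F_i(X^*)>\theta\quad(i\notin S),\qquad \T\cup\T_*\subseteq I\subseteq S .$$
Next, $w^0=(X,\hat z)$ violates $\Sigma(B,I)$ by $\lesssim\sqrt r$. This system is therefore solvable, which gives $I=\T_*$. The violation is then in fact $\lesssim r$, so there is a solution $w^*=(X^*,z^*)$ with $\|w^0-w^*\|\lesssim r$.

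By SOSC, $\nabla\Psi(\cdot\,;B)$ is nonsingular, as in Lemma \ref{local}. Since $\Psi(\cdot\,;B)$ is affine, $w^1=w^*$, and $\|d^0\|\le\sqrt r/4$ for large $c_2$. The point $X^*$ is admissible, and $\alpha z_i^*<\theta$ by Proposition \ref{dil}(ii). Thus $r(w^*)=0$, all tests hold, and the algorithm stops. \hfill$\square$

\section*{Proof of Theorem \ref{hard}}
We reduce from the following problem: given a graph and a vertex cover $U$, is there a smaller cover? It is NP-hard. Indeed, join $k-1$ new, pairwise nonadjacent vertices to every vertex of a given graph. The old vertices form a cover, and a smaller cover exists exactly when the old graph has an independent set of size $k$. Covering problems were used for the hardness of linear classification in \cite{HSV}.

\emph{The instance.} Put $\sigma=\sqrt{a/2}>1$, so that $\theta=2\sigma/n$. Fix rationals $\lambda,\rho$ with
$$\max\{1,\sigma/2\}<\lambda<\rho<\sigma .$$
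Then $\rho<2\lambda$. Add two isolated vertices, numbered $1$ and $2$, and let $N$ be the number of vertices. Let $e_u$ be the unit vectors of $\R^N$. Take the point $e_u$ with label $-1$ for each vertex $u$. For each edge $uv$ with $u<v$, take the points $(e_u+e_v)/2$ and $2e_v-e_u$ with label $+1$. Let $n'$ be the number of these points and $\bar\xi$ their mean. Note that $\bar\xi_1=\bar\xi_2=1/n'$.

Let $K=K_0n'$, where $K_0$ is a large integer depending only on $a,\lambda,\rho$. Put $n=2K+1+n'$ and $\varepsilon=2\rho/n$. Thus $n$ is large and $K\ge n/3$. The samples in $\R\times\R^N$ are:
\begin{itemize}
\item $K$ copies of $(1,0)$ with label $+1$, and $K$ copies of $(-1,0)$ with label $-1$;
\item the \emph{special sample} $(1-\varepsilon,0)$ with label $+1$;
\item for each of the $n'$ points $\xi$, the \emph{graph sample} $(-(1-\varepsilon)/n',\,M(\xi-\bar\xi))$ with the label of $\xi$.
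\end{itemize}
The integer $M=n^{O(1)}$ is chosen below. Write $h_X(t,0)=h(t)=\frac12wt^2+b_0t+c$. The samples sum to zero, so
\begin{equation}\label{flow}
f(X)=\frac n2\|b\|^2+\frac12\sum_i\|Wx^i\|^2\ge\frac n2b_0^2+Kw^2 .
\end{equation}
Let $k^*$ be the minimum size of a cover. Say that $X$ \emph{violates} sample $i$ if $F_i(X)>0$.

\emph{Claim 1. For every $X$, at least $k^*$ graph samples have $F_i(X)\ge1$.} The four samples belonging to an edge and its ends are collinear, with alternating labels. A quadratic cannot change sign three times on a line, so one of them has $y_ih_X(x^i)\le0$. Assign to each such sample its vertex, or an end of its edge. The assigned vertices form a cover.

\emph{Claim 2. For every cover $U'$, $b_0\in[1,2]$ and $c\in[0,1]$, there is an $X$ with $h(t)=b_0t+c$ and $f(X)\le\frac n2b_0^2+\frac1n$ that violates exactly $|U'|$ graph samples.} Let $\pi_u=10$ for $u\in U'$ and $\pi_u=-2$ otherwise. Define
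$$\pi(\xi)=\sum_u\pi_u\xi_u+\sum_{\text{edges }uv}(8-2\pi_u-2\pi_v)\xi_u\xi_v+\omega\xi_1\xi_2 ,$$
with $\omega$ chosen so that $\pi(\bar\xi)=c$. Then
$$\pi(e_u)=\pi_u,\qquad \pi\big((e_u+e_v)/2\big)=2,\qquad \pi(2e_v-e_u)=3\pi_u+6\pi_v-16\ge2 .$$
Set $h_X(t,x')=b_0t+\pi(\bar\xi+x'/M)$. On graph samples $|b_0t|\le1$, so the violated ones are those of the vertices in $U'$. At every sample the gradient of $h_X$ is $(b_0,\nabla\pi/M)$, with $\|\nabla\pi\|\le n^{O(1)}$ uniformly in $U'$ and $c$. A suitable $M=n^{O(1)}$ gives the bound on $f$.

Let $X^0$ be the point of Claim 2 for $U'=U$, $b_0=1$ and $c=0$. It also violates the special sample, so
$$\frac n2+\lambda(|U|+1)\le\Phi_0\le\frac n2+\frac1n+\lambda(|U|+1).$$
Since $\lambda>1$, a large $K_0$ gives $\Phi_0<\lambda K\le\lambda\min\{n_+,n_-\}$. The construction takes polynomial time.

\emph{Suppose $k^*<|U|$.} Apply Claim 2 with a minimum cover, $b_0=(1-\rho/n)^{-1}$ and $c=b_0-1$. Then $h(-1)=-1$ and $h(1-\varepsilon)=1$, so the resulting $X$ violates only $k^*$ samples. Let $X^*$ minimize $f$ on $P_{S(X)}$, with multiplier $z^*$. We have
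$$f(X^*)\le\frac n2+\rho+O(1/n),\qquad \varphi(X^*)\le k^*\le|U|-1 .$$
Since $\rho<2\lambda$, this gives $\Phi(X^*)<\Phi_0$. By Claim 1, every sample violated by $X^*$ has $F_i(X^*)\ge1>\theta$. The first inequality of Proposition \ref{dil}(ii) gives $z_i^*\le f(X^*)$. As $\lambda/\sigma>1/2$, this is less than $\lambda n/\sigma=\theta/\alpha$ for large $n$. So $X^*$ solves \eqref{task}.

\emph{Suppose $k^*=|U|$.} Let $\Phi(X)\le\Phi_0$. Since $\Phi_0<\lambda K$, we have $h(1)\ge1$ and $h(-1)\le-1$, so $b_0\ge1$. By Claim 1, $f(X)\le\frac n2+\frac1n+\lambda$. If the special sample were not violated, then
$$2\le h(1-\varepsilon)-h(-1)=(2-\varepsilon)(b_0-w\varepsilon/2).$$
The Cauchy--Schwarz inequality and \eqref{flow} would give
$$f(X)\ge\frac{(1-\rho/n)^{-2}}{2/n+\rho^2/(n^2K)}\ge\frac n2+\rho-O(1/n),$$
which is impossible for large $n$ because $\rho>\lambda$. So the special sample is violated, and $f(X)\le\frac n2+\frac1n$. By \eqref{flow}, $b_0\le1+n^{-2}$ and $|w|\le2/n$. The violation of the special sample then satisfies
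$$0<1-h(1-\varepsilon)\le h(1)-h(1-\varepsilon)=\varepsilon\big(b_0+w(1-\varepsilon/2)\big)\le\frac{2\rho}n\Big(1+\frac3n\Big)<\theta .$$
By \eqref{pstat}, $X$ is not P-stationary.

Thus \eqref{task} has a solution exactly when $U$ is not a minimum cover, which proves NP-hardness. Taking $U$ to be a minimum cover gives arbitrarily large instances with no solution. \hfill$\square$

\end{document}
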